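# On Semidefinite Tests for the Solvability of the Quadratic Eigenvalue Complementarity Problem over a General Convex Cone

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Semidefinite Programming, Spectrahedral Shadows, S-lemma.

**Mathematics Subject Classification:** 90C33, 90C22, 15A22, 14P10

## Abstract

For symmetric data with a strictly copositive leading matrix, the unsolvable instances of the Conic Quadratic Eigenvalue Complementarity Problem (CQEiCP) form an open convex set. For every closed convex cone $\mathcal K\subset\mathbb R^n$ with nonempty interior, we decide whether this set can be described by linear matrix inequalities with finitely many auxiliary variables. Such a description exists if and only if $n\le2$, or $\mathcal K$ is a half-space, or $\mathcal K=\mathbb R^n$. In particular, there is none for a second-order cone of dimension $n\ge3$, although the S-lemma describes copositivity over that cone exactly. We obtain the corresponding classification for pencils of every even degree. We also prove that the quadratic maps from a proper cone of dimension at least three into another proper cone have a semidefinite description only if the target cone is polyhedral. Finally, for second-order cones with $n\ge4$, we show that the smallest linear space of S-lemma multipliers certifying all normalized instances that are unsolvable with margin $\varepsilon$ has dimension of order $\varepsilon^{-1/2}$.

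## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior, and let $\mathcal K^*$ be its dual cone. Three matrices $A,B,C\in\mathbb R^{n\times n}$ determine the pencil $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Conic Quadratic Eigenvalue Complementarity Problem* (CQEiCP) asks for $\lambda\in\mathbb R$ and $x,w\in\mathbb R^n$ satisfying

$$w=Q(\lambda)x,\tag{1.1}$$

$$x\in\mathcal K,\quad w\in\mathcal K^*,\tag{1.2}$$

$$x^\top w=0,\tag{1.3}$$

$$x\ne0.\tag{1.4}$$

We call such a $\lambda$ an *eigenvalue*. When $\mathcal K$ is pointed, (1.4) is usually written as a linear normalization.

The problem is due to Seeger [17]. Unlike its linear counterpart, it can be unsolvable when the leading matrix is positive definite (PD). Two sufficient conditions for solvability over a pointed cone are known from [17] and [4]. Seeger's condition is that $x^\top Ax\neq0$ and

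$$(x^\top Bx)^2\ge4(x^\top Ax)(x^\top Cx)\tag{1.5}$$

for all nonzero $x\in\mathcal K$. The condition of Brás, Fukushima, Iusem and Júdice [4] is that $A$ is strictly $\mathcal K$-copositive and that no nonzero $x\in\mathcal K$ has $Cx\in\mathcal K^*$. Examples in [4] show that neither condition is necessary. That paper also develops a numerical method for symmetric data over second-order cones, where convex optimization is especially effective. It is natural to ask for a test of solvability that is exact and can be carried out by semidefinite programming, at least in that setting.

There are good reasons to expect one. For symmetric data with $A$ strictly $\mathcal K$-copositive, CQEiCP is unsolvable exactly when

$$x^\top Q(\lambda)x>0\quad\text{for all }\lambda\in\mathbb R\text{ and all nonzero }x\in\mathcal K.\tag{1.6}$$

This is a convex condition on $(A,B,C)$, and each of its two quantifiers can be removed by a classical theorem. If $\lambda$ is fixed and $\mathcal K$ is a second-order cone, the S-lemma [14] turns it into a linear matrix inequality (LMI). If $\mathcal K=\mathbb R^n$, the Kalman–Yakubovich–Popov (KYP) lemma [15] does the same for all $\lambda$ at once.

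We prove that the two quantifiers cannot be removed together. Our main result, Theorem 4.3, gives the following classification.

> *The symmetric triplets with $A$ strictly $\mathcal K$-copositive for which CQEiCP is unsolvable can be described by an LMI with auxiliary variables if and only if $n\le2$, or $\mathcal K$ is a half-space, or $\mathcal K=\mathbb R^n$.*

No restriction is placed on the size or the form of the LMI. For every other cone, any finite collection of LMI conditions that guarantee unsolvability misses an open set of unsolvable symmetric instances with $A$ and $C$ both PD (Theorem 4.2).

The first convex semialgebraic sets with no semidefinite description were found by Scheiderer [16], and Fawzi [7] added sets of separable quantum states. The closest results to ours concern copositivity of a single matrix. Bodirsky, Kummer and Thom [3] proved that it has no semidefinite description over $\mathbb R^n_+$ for $n\ge5$, and Nishijima [13] extended this to symmetric cones of rank at least five. For those cones, the negative part of our classification follows from their work. Our obstruction comes instead from the parameter $\lambda$. It is present for every pointed cone with $n\ge3$, including those for which copositivity has a small LMI description.

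The proof first shows that a semidefinite description would yield sums of squares certificates that are polynomial in the parameter. This step also gives a converse of the KYP lemma for arbitrary proper cones (Theorem 3.4). We then exclude such certificates over the wedge $\mathbb R^2_+\times\mathbb R$, to which every cone in question can be degenerated. The same argument shows that an exact S-lemma for vector-valued quadratic maps in at least three variables requires a polyhedral target cone (Theorem 4.5).

Section 2 contains the solvability criterion and the cases with an exact test. Section 3 develops the obstruction, and Section 4 applies it to general cones. Approximate tests for the second-order cone are studied in Section 5. The last section contains conclusions.

## 2 Existence of solutions of the symmetric CQEiCP

We write $\mathbb S^n$ for the space of symmetric matrices of order $n$, and $\mathbb S^n_+$ for the positive semidefinite ones. From now on all pencils are symmetric, and $\mathcal K$ is always closed and convex with nonempty interior. Such a cone is *proper* if it is also pointed.

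**Definition 2.1.**

i) A matrix $R\in\mathbb S^n$ is *$\mathcal K$-copositive* if $x^\top Rx\ge0$ on $\mathcal K$, and *strictly $\mathcal K$-copositive* if $x^\top Rx>0$ on $\mathcal K\setminus\{0\}$. The $\mathcal K$-copositive matrices form the cone $\operatorname{COP}(\mathcal K)$.

ii) A subset of a finite-dimensional real vector space is a *(spectrahedral) shadow* if it equals $\{v:L(v,y)\succeq0\text{ for some }y\in\mathbb R^p\}$, where $L$ is an affine map into some $\mathbb S^N$.

iii) For even $d\ge2$, the set $\mathcal N_d(\mathcal K)$ consists of the symmetric matrix polynomials $Q$ of degree $d$ with strictly $\mathcal K$-copositive leading coefficient for which (1.1)–(1.4) has no solution.

Finite intersections, affine images and affine preimages of shadows are shadows. Strict LMIs also define shadows, because $R\succ0$ if and only if $\begin{pmatrix}R&I\\I&Y\end{pmatrix}\succeq0$ for some $Y$.

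We use the S-lemma and the KYP lemma in the following forms.

**Theorem 2.2.**

i) *Let $J,R\in\mathbb S^n$, where $J$ has a positive eigenvalue. Then $x^\top Rx\ge0$ whenever $x^\top Jx\ge0$ if and only if $R-\mu J\succeq0$ for some $\mu\ge0$.*

ii) *A symmetric matrix polynomial $R(\lambda)$ of degree at most $2k$ is positive semidefinite on $\mathbb R$ if and only if $R(\lambda)=V(\lambda)GV(\lambda)^\top$ for some $G\succeq0$, where $V(\lambda)=(I,\lambda I,\dots,\lambda^kI)$. In particular, these polynomials form a shadow.*

*Proof.* See [14] for (i) and [5] for (ii). □

The next criterion is elementary, and we claim no novelty for it. Related variational arguments appear in [8, 17].

**Proposition 2.3.** *Let $Q$ be a symmetric matrix polynomial of degree at most $d$, where $d\ge1$.*

i) *Suppose that the coefficient of $\lambda^d$ is strictly $\mathcal K$-copositive, and let $-\infty\le\alpha<\infty$. Then $Q$ has an eigenvalue $\lambda\ge\alpha$ if and only if $x^\top Q(\lambda)x\le0$ for some real $\lambda\ge\alpha$ and some nonzero $x\in\mathcal K$.*

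ii) *For even $d$, we have $Q\in\mathcal N_d(\mathcal K)$ if and only if, for some $\delta>0$,*

$$x^\top Q(\lambda)x\ge\delta(1+\lambda^2)^{d/2}\|x\|^2\qquad(\lambda\in\mathbb R,\ x\in\mathcal K).\tag{2.1}$$

*Proof.* Put $m(\lambda)=\min\{x^\top Q(\lambda)x:x\in\mathcal K,\ \|x\|=1\}$. This function is continuous.

In (i), necessity follows from (1.3). Conversely, suppose that $m(\lambda)\le0$ for some $\lambda\ge\alpha$. Since $m$ tends to $+\infty$ at $+\infty$, it vanishes at some $\bar\lambda\ge\lambda$. A corresponding unit minimizer $\bar x$ minimizes $x^\top Q(\bar\lambda)x$ over all of $\mathcal K$, with value zero. Differentiating in the directions of $\mathcal K$ gives $Q(\bar\lambda)\bar x\in\mathcal K^*$. Thus $\bar\lambda$ is an eigenvalue.

For (ii), if $Q\in\mathcal N_d(\mathcal K)$, then $m(\lambda)/(1+\lambda^2)^{d/2}$ is positive by (i) and has positive limits at $\pm\infty$. This gives (2.1). Conversely, (2.1) makes the coefficient of $\lambda^d$ strictly $\mathcal K$-copositive and excludes solutions. □

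Thus $\mathcal N_d(\mathcal K)$ is open and convex. Its closure consists of all $Q$ of degree at most $d$ such that $Q(\lambda)\in\operatorname{COP}(\mathcal K)$ for every real $\lambda$. For $d=2$ and strictly $\mathcal K$-copositive $A$, a solution exists exactly when (1.5) holds at *one* nonzero point of $\mathcal K$.

**Proposition 2.4.** *The set $\mathcal N_d(\mathcal K)$ is a shadow if $\mathcal K$ is a half-space or $\mathbb R^n$. It is also a shadow if $d=2$ and $n\le2$.*

*Proof.* By (2.1), it suffices to prove that the closure is a shadow: one then imposes this description on $Q-\delta(1+\lambda^2)^{d/2}I$, with an auxiliary variable $\delta>0$.

In the first case $\mathcal K\cup-\mathcal K=\mathbb R^n$, so Theorem 2.2(ii) applies. In the only remaining case we may take $\mathcal K=\mathbb R^2_+$, after a linear change of coordinates. By continuity it is enough to consider $x=(1,u^2)$ with $u\in\mathbb R$. Nonnegativity of $x^\top Q(\lambda)x$ for all $\lambda$ means that

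$$\begin{pmatrix}2x^\top Ax&x^\top Bx\\x^\top Bx&2x^\top Cx\end{pmatrix}\succeq0.$$

This is a matrix polynomial in $u$ whose coefficients are linear in $(A,B,C)$. Theorem 2.2(ii) applies again. □

## 3 Semidefinite tests and sums of squares

We use the following standard facts of semialgebraic geometry [2, 6].

- A set defined by a first-order formula from semialgebraic sets is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable $T$ is analytic and monotone on each of finitely many intervals covering all but finitely many points of its domain. As $T\to\infty$, it is eventually zero or asymptotic to $cT^r$ with $c\neq0$ and $r\in\mathbb Q$.

An *admissible space* on a semialgebraic set $Z$ is a finite-dimensional vector space $U$ of semialgebraic functions $Z\to\mathbb R$. Continuity is not required. We denote by $\Sigma(U)$ the set of sums of squares of elements of $U$.

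If $\phi=(\phi_1,\dots,\phi_N)$ is a basis of $U$, then $\Sigma(U)=\{\phi^\top G\phi:G\succeq0\}$, so $N$ squares always suffice. Moreover, $\Sigma(U)$ is closed under pointwise limits. Indeed, we can choose the basis and points $z_j$ so that $\phi_i(z_j)=\delta_{ij}$. The diagonal of $G$ then consists of values of $\phi^\top G\phi$, and a pointwise convergent sequence has bounded Gram matrices.

The first lemma is the semialgebraic form of the factorization theorem of Gouveia, Parrilo and Thomas [10], used in [16] and in [7, Theorem 7]. For a subset $S$ of a vector space $V$, let $S^*\subset V^*$ be the set of linear functionals that are nonnegative on $S$.

**Lemma 3.1.** *Let $S\subset V$ be a finite union of shadows. There is an admissible space $U$ on $S^*$ such that the function $\ell\mapsto\ell(v)$ belongs to $\Sigma(U)$ for every $v\in\overline S$.*

*Proof.* Since $\Sigma(U)$ is closed, we need only consider $v\in S$. For a union, we restrict the spaces of its members to $S^*$ and take their sum. So let $S$ be a single nonempty shadow, defined by $L(v,y)\succeq0$.

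Choose a feasible point at which $L$ has maximal rank, and let $E$ be the range of $L$ there. At every feasible point the range of $L$ lies in $E$, since otherwise a midpoint would have greater rank. On the affine subspace where the range of $L$ lies in $E$, the compression of the LMI to $E$ is strictly feasible. Semidefinite duality therefore gives, for each $\ell\in S^*$, a scalar $c\ge0$ and a matrix $Y\succeq0$ such that

$$\ell(v)=c+\operatorname{tr}(YL(v,y))=c+\|Y^{1/2}L(v,y)^{1/2}\|_F^2$$

at all feasible points. Select $c$ and $Y$ semialgebraically in $\ell$. The span of $\sqrt c$ and the entries of $Y^{1/2}$ is the required space. □

We next pass to limits of admissible spaces. Let $U$ be admissible on $Z$, and let $z:\Omega\times(1,\infty)\to Z$ be semialgebraic. Define $U^z$ as the set of functions

$$h(\omega)=\lim_{T\to\infty}h_T(z(\omega,T)),\tag{3.1}$$

where $T\mapsto h_T\in U$ is a semialgebraic curve, defined for large $T$, for which the limit exists in $\mathbb R$ at every $\omega\in\Omega$.

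**Lemma 3.2.**

i) *The space $U^z$ is admissible on $\Omega$, and $\dim U^z\le\dim U$.*

ii) *Let $f:Z\times(1,\infty)\to\mathbb R$ be semialgebraic, with $f(\cdot,T)\in\Sigma(U)$ for all large $T$. If $f(z(\omega,T),T)$ tends to a real number $F(\omega)$ for every $\omega$, then $F\in\Sigma(U^z)$.*

*Proof.* Clearly $U^z$ is a vector space. Its elements are semialgebraic because (3.1) is a first-order definition. Put $N=\dim U$. If $N+1$ elements of $U^z$ were independent, their values at suitable $N+1$ points would form a nonsingular matrix. By (3.1), this matrix is a limit of matrices of rank at most $N$. This contradiction proves (i).

For (ii), select semialgebraic curves $h_{1,T},\dots,h_{N,T}\in U$ with $f(\cdot,T)=\sum_ih_{i,T}^2$. For fixed $\omega$, each $h_{i,T}(z(\omega,T))$ is semialgebraic in $T$ and bounded as $T\to\infty$. Hence it converges. The limits belong to $U^z$, and their squares add up to $F$. □

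A limit of a subspace under a one-parameter group is invariant under that group. This is the idea behind Borel's fixed point theorem, and here it forces certificates to have a simple form. Translations were exploited by other means in [7, 16], and rational powers appear in [3, Theorem 3.15]. We need both together.

**Lemma 3.3.** *Let $U$ be admissible on $\mathbb R\times Y$. Let $\mathcal F\subset\Sigma(U)$ be invariant under the substitutions $(t,s)\mapsto(t+c,s)$, $c\in\mathbb R$.*

i) *There is an admissible space $U_1$ with $\mathcal F\subset\Sigma(U_1)$ whose elements are polynomials in $t$ with coefficients in a fixed admissible space on $Y$.*

ii) *Suppose also that $Y=(0,\infty)$, that $\mathcal F$ consists of polynomials, and that $\mathcal F$ is invariant under $(t,s)\mapsto(t,cs)$, $c>0$. Then $\mathcal F\subset\Sigma(U')$ for some integer $k\ge1$ and some finite-dimensional space $U'\subset\mathbb R[t,s^{1/k}]$.*

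*Proof.* For (i), take $z(t,s,T)=(t+T,s)$ and $U_1=U^z$. For $F\in\mathcal F$, Lemma 3.2(ii) with $f(t,s,T)=F(t-T,s)$ gives $F\in\Sigma(U_1)$. If $h\in U_1$ comes from the curve $h_T$, then $h(t+c,s)$ comes from the curve $h_{T-c}$. Thus $U_1$ is invariant under translations.

Let $\phi$ be a basis of $U_1$, written as a column. Then $\phi(t+c,s)=R(c)\phi(t,s)$, where $R(0)=I$ and $R(c+c')=R(c)R(c')$. Evaluation at finitely many points shows that $R$ is semialgebraic. It is therefore continuous somewhere, and so everywhere. Hence $R(c)=e^{cH}$ for a matrix $H$.

If $\zeta$ is an eigenvalue of $H$, the real and imaginary parts of $e^{c\zeta}$ are semialgebraic functions of $c$. This forces $\zeta=0$. So $H$ is nilpotent, and $\phi(t,s)=e^{tH}\phi(0,s)$ has the required form.

For (ii), take $z(t,s,T)=(t,Ts)$ and $U_2=U_1^z$. As before, $\mathcal F\subset\Sigma(U_2)$ and $U_2$ is invariant under $s\mapsto cs$. For fixed $s$, its elements are pointwise limits of polynomials in $t$ of bounded degree, so they are polynomials in $t$.

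The preceding argument now shows that a basis of $U_2$ satisfies $\phi(t,s)=e^{(\log s)H}\phi(t,1)$, with $e^{(\log s)H}$ semialgebraic. Every eigenvalue $\zeta$ of this $H$ is rational, because $s^\zeta$ is semialgebraic. A nontrivial Jordan block would make $\log s$ semialgebraic, so $H$ is diagonalizable. Consequently $U_2\subset\mathbb R[t,s^{1/k},s^{-1/k}]$ for some $k$.

Finally, if $h^2\le F$ for a polynomial $F$, then $h$ is bounded as $s\downarrow0$ for every fixed $t$. So $h$ contains no negative power of $s$, and we can take $U'=U_2\cap\mathbb R[t,s^{1/k}]$. □

A first consequence is a converse of the KYP lemma. If a convex constraint depending polynomially on a real parameter has any exact semidefinite description, then it has one obtained by applying Theorem 2.2(ii) to polynomial multipliers of the same degree.

**Theorem 3.4.** *Let $\mathcal M\subset\mathbb R^m$ be a proper cone and let $d$ be even. The set $\mathcal C$ of polynomial maps $p:\mathbb R\to\mathcal M$ of degree at most $d$ is a shadow if and only if there are a subspace $\mathcal L$ of some $\mathbb S^N$ and a linear map $\pi:\mathcal L\to\mathbb R^m$ such that*

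i) *$\pi(\mathcal L\cap\mathbb S^N_+)=\mathcal M$;*

ii) *every $p\in\mathcal C$ equals $\pi\circ G$ for a polynomial map $G:\mathbb R\to\mathcal L\cap\mathbb S^N_+$ of degree at most $d$.*

*Proof.* Sufficiency follows from Theorem 2.2(ii). Suppose that $\mathcal C$ is a shadow. Its constant elements show that $\mathcal M$ is semialgebraic. By Lemma 3.1, the functions $y^\top p(t)$ on $\mathbb R\times\mathcal M^*$, with $p\in\mathcal C$, are sums of squares from one admissible space. They form a translation invariant family. Lemma 3.3(i) gives a fixed vector $\phi$ of $N$ linearly independent functions on $\mathcal M^*$ such that

$$y^\top p(t)=\sum_i\big(\phi(y)^\top g_i(t)\big)^2,$$

with polynomial vectors $g_i$ depending on $p$. Growth in $t$ and independence of the entries of $\phi$ give $\deg g_i\le d/2$.

Let $\mathcal L$ consist of the matrices $G$ for which $\phi(y)^\top G\phi(y)$ agrees on $\mathcal M^*$ with a linear function $y^\top\pi(G)$. The vector $\pi(G)$ is unique, because $\mathcal M^*$ has nonempty interior. Then $G(t)=\sum_ig_i(t)g_i(t)^\top$ proves (ii). We have $\pi(\mathcal L\cap\mathbb S^N_+)\subset\mathcal M^{**}=\mathcal M$, and constant maps give equality. □

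We now construct the obstruction. Put

$$W=\mathbb R^2_+\times\mathbb R,\qquad\Omega=\mathbb R\times(0,\infty).$$

Let $\mathcal G$ be the set of symmetric quadratic pencils $P(t)$ of order three with PD leading coefficient such that $x^\top P(t)x>0$ for all real $t$ and all nonzero $x\in W$. For $P\in\mathcal G$, define

$$f_P(t,s)=(1,s,t)\,P(t)\,(1,s,t)^\top,\qquad(t,s)\in\Omega.\tag{3.2}$$

**Proposition 3.5.** *There is no admissible space $U$ on $\Omega$ such that $f_P\in\Sigma(U)$ for all $P\in\mathcal G$.*

*Proof.* Suppose that $U$ exists. The maps $x\mapsto(x_1,x_2,x_3+cx_1)$, $c\in\mathbb R$, and $x\mapsto(x_1,cx_2,x_3)$, $c>0$, are linear automorphisms of $W$. Congruence by them preserves $\mathcal G$, as does translation of $t$. The family $\{f_P\}$ therefore has both invariance properties of Lemma 3.3. We may thus assume that $U\subset\mathbb R[t,s^{1/k}]$.

For $\delta,M>0$, define a pencil by

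$$x^\top P_{\delta,M}(t)x=x_1x_3+\delta(1+t^2)\|x\|^2+M\Big[(x_3-tx_1)^2+\big((t-1)x_2-tx_3\big)^2\Big].\tag{3.3}$$

Its leading coefficient is PD. We claim that for each $\delta>0$ it belongs to $\mathcal G$ when $M$ is large.

Otherwise there are $M_j\to\infty$, real numbers $t_j$ and unit vectors $x^j\in W$ at which (3.3) is nonpositive. Then $\delta(1+t_j^2)\le1$, so a subsequence of $(t_j,x^j)$ converges to some $(t,x)$ with $x\in W$. The limit satisfies

$$x_1x_3<0,\qquad x_3=tx_1,\qquad(t-1)x_2=tx_3.$$

The first two relations give $t<0$ and $x_1>0$. The third then gives $x_2=t^2x_1/(t-1)<0$, contradicting $x\in W$. This proves the claim.

Now restrict all functions to the curve

$$s(t)=\frac{t^2}{t-1},\qquad t>1.$$

At $x=(1,s(t),t)$ the bracket in (3.3) vanishes. Hence $t+\delta(1+t^2)(1+s(t)^2+t^2)$ is a sum of squares from the restriction of $U$, for every $\delta>0$. Letting $\delta\downarrow0$ and using closedness, we obtain

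$$t=\sum_i\Big(\sum_{j=0}^{k-1}r_{ij}(t)\,s(t)^{j/k}\Big)^2\qquad(t>1).\tag{3.4}$$

Each $r_{ij}$ is a polynomial in $t$ and $s(t)$. It is therefore a rational function with no pole at $0$.

The functions $s(t)^{j/k}$, $0\le j<k$, are linearly independent over $\mathbb R(t)$. Indeed, as $t\downarrow1$, a nonzero rational multiple of $s(t)^{j/k}$ is asymptotic to $c(t-1)^{m-j/k}$ with $c\ne0$ and $m\in\mathbb Z$, and these exponents differ for different $j$. We may therefore expand (3.4) and compare the coefficients of $s(t)^0$ in this basis. This gives

$$t=\sum_ir_{i0}(t)^2+\frac{t^2}{t-1}\sum_i\sum_{j=1}^{k-1}r_{ij}(t)\,r_{i,k-j}(t).\tag{3.5}$$

This is an identity of rational functions, so it also holds near $t=0$. There its right-hand side is at least $-ct^2$ for some constant $c$. This is impossible for small negative $t$. □

The final step resembles the known obstructions to polynomial certificates at singular points [9, 18]. Lemma 3.3 and the comparison of coefficients make it apply to arbitrary semidefinite descriptions. We shall use it in the following form.

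**Corollary 3.6.** *Let $S$ be a subset of a finite-dimensional vector space $V$. Suppose that there are a semialgebraic map $\ell:\Omega\times(1,\infty)\to V^*$ and semialgebraic curves $v_P:(1,\infty)\to V$, $P\in\mathcal G$, such that*

i) *for each $P$, $v_P(T)\in\overline S$ for all large $T$;*

ii) *for each $\omega\in\Omega$, $\ell(\omega,T)\in S^*$ for all large $T$;*

iii) *$\ell(\omega,T)(v_P(T))\to f_P(\omega)$ as $T\to\infty$, for all $P$ and $\omega$.*

*Then $S$ is not a finite union of shadows.*

*Proof.* Otherwise, take $U$ from Lemma 3.1. Put $z(\omega,T)=\ell(\omega,T)$ when this functional belongs to $S^*$, and $z(\omega,T)=0$ otherwise. Lemma 3.2(ii), applied to $f(y,T)=y(v_P(T))$, gives $f_P\in\Sigma(U^z)$ for every $P$. This contradicts Proposition 3.5. □

## 4 Exact tests over a general convex cone

Suppose that $\mathcal K$ is neither a half-space nor $\mathbb R^n$. Then it is the direct sum of its lineality space and a pointed cone of dimension at least two. Take a two-dimensional subspace of the span of this pointed cone that meets the interior of $\mathcal K$. Its intersection with $\mathcal K$ is a pointed planar cone whose relative interior lies in $\operatorname{int}\mathcal K$.

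A linear change of coordinates acts on pencils by congruence and preserves eigenvalues, definiteness and shadows. We may therefore assume that this planar cone is $\mathbb R^2_+\times\{0\}$. In particular,

$$(1,s,0,\dots,0)\in\operatorname{int}\mathcal K\ \ (s>0),\qquad(x_1,x_2,0,\dots,0)\in\mathcal K\ \Rightarrow\ x_1x_2\ge0.\tag{4.1}$$

For $n\ge3$ and $P\in\mathcal G$, put

$$D_T=\operatorname{diag}(1,1,T,\dots,T),\qquad\tilde P(t)=P(t)\oplus(1+t^2)I_{n-3}=t^2\tilde A+t\tilde B+\tilde C.$$

Note that $\tilde A\succ0$.

**Lemma 4.1.** *Let $n\ge3$ and $P\in\mathcal G$. There is $\delta>0$ such that, for all large $T$ and all unit vectors $y\in D_T\mathcal K$,*

$$\Delta(y):=4(y^\top\tilde Ay)(y^\top\tilde Cy)-(y^\top\tilde By)^2\ge\delta.$$

*Proof.* Otherwise there are $T_j\to\infty$ and unit vectors $y^j\in D_{T_j}\mathcal K$ converging to a unit vector $y$ with $\Delta(y)\le0$. The vectors $D_{T_j}^{-1}y^j\in\mathcal K$ converge to $(y_1,y_2,0,\dots,0)$. By (4.1), $(y_1,y_2,y_3)\in W\cup-W$. Hence $y^\top\tilde P(t)y$ is positive for all real $t$ and has a positive leading coefficient. So $\Delta(y)>0$, a contradiction. □

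**Theorem 4.2.** *Let $n\ge3$, let $\mathcal K$ be neither a half-space nor $\mathbb R^n$, and let $-\infty\le\alpha<\infty$. Let $S\subset(\mathbb S^n)^3$ be a finite union of shadows such that no triplet in $S$ with $A\succ0$ has an eigenvalue $\lambda\ge\alpha$. Then there is a nonempty open subset of $(\mathbb S^n)^3$, disjoint from $S$, on which $A\succ0$, $C\succ0$ and CQEiCP has no solution at all.*

*Proof.* We may replace $S$ by its intersection with $\{A\succ0\}$. By Proposition 2.3(i), every $Q\in S$ then satisfies $x^\top Q(\lambda)x\ge0$ for $x\in\mathcal K$ and $\lambda\ge\alpha$.

Let $\mathcal O$ be the open set of triplets in $\mathcal N_2(\mathcal K)$ with $A\succ0$ and $C\succ0$. It suffices to show that $\mathcal O\not\subset\overline S$. Suppose the contrary. Choose $\lambda_0>\alpha$ with $\lambda_0\ne0$, and for $P\in\mathcal G$ let $v_P(T)$ be the pencil

$$Q_T(\lambda)=D_T\,\tilde P\big(T(\lambda-\lambda_0)\big)\,D_T.\tag{4.2}$$

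Its leading coefficient is PD. For large $T$, its constant coefficient $D_T\tilde P(-T\lambda_0)D_T$ is PD, and it satisfies (1.6) by Lemma 4.1. Thus $v_P(T)\in\mathcal O\subset\overline S$ for large $T$.

Let $\ell(t,s,T)$ be the functional

$$Q\mapsto x^\top Q(\lambda)x,\qquad\lambda=\lambda_0+t/T,\quad x=(1,s,t/T,0,\dots,0).\tag{4.3}$$

For fixed $(t,s)\in\Omega$ and large $T$, we have $\lambda>\alpha$ and, by (4.1), $x\in\mathcal K$. So $\ell(t,s,T)\in S^*$. Finally, $\ell(t,s,T)(Q_T)=f_P(t,s)$. Corollary 3.6 gives a contradiction. □

We can now state the classification.

**Theorem 4.3.** *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior.*

i) *$\mathcal N_2(\mathcal K)$ is a shadow if and only if $n\le2$, or $\mathcal K$ is a half-space, or $\mathcal K=\mathbb R^n$.*

ii) *For even $d\ge4$, $\mathcal N_d(\mathcal K)$ is a shadow if and only if $\mathcal K$ is a half-space or $\mathcal K=\mathbb R^n$.*

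*Proof.* Sufficiency is Proposition 2.4. Necessity in (i) follows from Theorem 4.2 with $S=\mathcal N_2(\mathcal K)$ and $\alpha=-\infty$.

For (ii), let $\mathcal K$ be neither a half-space nor $\mathbb R^n$, and put $S=\mathcal N_d(\mathcal K)$. If $n\ge3$, the pencils (4.2) belong to $\overline S$ for large $T$, and Corollary 3.6 applies with the functionals (4.3).

If $n=2$, our coordinates give $\mathcal K=\mathbb R^2_+$. By (3.2), $f_P(t,s)=(1,s)R_P(t)(1,s)^\top$ for a symmetric matrix polynomial $R_P$ of degree at most four. It is $\mathcal K$-copositive for every $t$, so $R_P\in\overline S$. Apply Corollary 3.6 with $v_P(T)=R_P$ and $\ell(t,s,T)(R)=(1,s)R(t)(1,s)^\top$. □

For odd degree, a strictly $\mathcal K$-copositive leading coefficient guarantees a solution, by Proposition 2.3(i). Thus Theorem 4.3 covers every degree in which the question arises.

Once (4.1) is available, the construction does not use convexity. This gives a statement about the S-lemma itself.

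**Corollary 4.4.** *Let $n\ge3$, let $J\in\mathbb S^n$ be indefinite, and let $\Lambda$ be an interval with nonempty interior. The triplets $(A,B,C)$ such that, for every $\lambda\in\Lambda$, some $\mu\ge0$ satisfies $Q(\lambda)-\mu J\succeq0$ do not form a shadow.*

*Proof.* By Theorem 2.2(i), the condition says that $x^\top Q(\lambda)x\ge0$ on $\Lambda\times X$, where $X=\{x:x^\top Jx\ge0\}$. Choose coordinates in which $x^\top Jx$ restricts to $x_1x_2$ on the first coordinate plane. Then the closed cone $X$ satisfies (4.1), and the proof of Lemma 4.1 holds for $X$. Apply Corollary 3.6 to (4.2) and (4.3), with $\lambda_0\in\operatorname{int}\Lambda$. □

A triplet in the closure of $\mathcal N_2(\mathcal K)$ is the same thing as a quadratic map from $\mathcal K$ into the cone $\{(a,b,c):a,c\ge0,\ 4ac\ge b^2\}$. The next result allows any proper target cone $\mathcal M\subset\mathbb R^m$. Let $\mathcal Q(\mathcal K,\mathcal M)$ be the set of homogeneous quadratic maps $q:\mathbb R^n\to\mathbb R^m$ with $q(\mathcal K)\subset\mathcal M$.

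**Theorem 4.5.** *Let $n\ge3$, let $\mathcal K$ be neither a half-space nor $\mathbb R^n$, and let $\mathcal M$ be a proper cone. Then $\mathcal Q(\mathcal K,\mathcal M)$ is a shadow if and only if $\mathcal M$ is polyhedral and $\operatorname{COP}(\mathcal K)$ is a shadow.*

*Proof.* If $\mathcal M$ is polyhedral, membership in $\mathcal Q(\mathcal K,\mathcal M)$ amounts to finitely many copositivity constraints. This proves sufficiency.

Suppose that $\mathcal Q(\mathcal K,\mathcal M)$ is a shadow. The maps $(x^\top Rx)e$, with $e\in\operatorname{int}\mathcal M$ fixed, show that $\operatorname{COP}(\mathcal K)$ is a shadow. The maps $\|x\|^2v$ show that $\mathcal M$ is a shadow, and hence semialgebraic.

Assume that $\mathcal M$ is not polyhedral. A compact convex set of dimension at least two whose planar sections are all polygons is a polytope [12]. So a compact base of $\mathcal M$ has a planar section that is not a polygon. Restricting the target to the span of this section, we may assume that $m=3$.

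The boundary of the base now contains an analytic semialgebraic arc with nonzero curvature. Choose linear coordinates $(a,b,c)$ so that the base lies in the plane $a=1$ and is given near $(1,0,0)$ by

$$c\ge\psi(b),\qquad\psi(b)=b^2/4+O(b^3),$$

with $\psi$ analytic and semialgebraic. For $P\in\mathcal G$, let $v_P(T)$ be the quadratic map

$$x\mapsto(a,\ b/T,\ c/T^2),\qquad(a,b,c)=(y^\top\tilde Ay,\ y^\top\tilde By,\ y^\top\tilde Cy),\quad y=D_Tx.$$

For large $T$ and unit $y\in D_T\mathcal K$, the numbers $a,b,c$ are bounded. Also $a$ and $c/a-b^2/(4a^2)$ are bounded below by positive constants, by Lemma 4.1. Since $T^2\psi(b/(aT))-b^2/(4a^2)\to0$ uniformly, we obtain $v_P(T)\in\mathcal Q(\mathcal K,\mathcal M)$ for large $T$.

For small $|\beta|$, the tangent functional

$$\varphi_\beta(a,b,c)=c-\psi'(\beta)\,b+\big(\beta\psi'(\beta)-\psi(\beta)\big)a$$

is nonnegative on $\mathcal M$. Define $\ell(t,s,T)(q)=T^2\varphi_\beta(q(x))$, with $\beta=-2t/T$ and $x$ as in (4.3). Put $\ell=0$ when $\beta$ lies outside a fixed small interval around zero. For fixed $(t,s)$ and large $T$, this functional is nonnegative on $\mathcal Q(\mathcal K,\mathcal M)$. Moreover,

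$$-T\psi'(\beta)\to t,\qquad T^2\big(\beta\psi'(\beta)-\psi(\beta)\big)\to t^2.$$

Hence $\ell(t,s,T)(v_P(T))\to f_P(t,s)$, and Corollary 3.6 gives a contradiction. □

We close the section with three remarks on related work.

**Remark 4.6.** A triplet $(R,0,R)$ lies in $\mathcal N_2(\mathcal K)$ exactly when $R$ is strictly $\mathcal K$-copositive. Closures of shadows are shadows [9]. So the negative part of Theorem 4.3(i) is immediate whenever $\operatorname{COP}(\mathcal K)$ is not a shadow, as in [3, 13]. This reasoning gives nothing for second-order cones, for $\mathbb R^3_+$ or for $\mathbb R^4_+$, whose copositive cones are shadows.

**Remark 4.7.** In robust optimization over a Euclidean ball, exact LMIs are known for linear constraints with quadratic uncertainty and for second-order cone constraints with affine uncertainty [1, 11]. Theorem 4.5 shows that these results have no common extension valid for all data. This already fails for a three-dimensional second-order cone constraint whose data depend quadratically on a point of a disc.

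**Remark 4.8.** In [4], a symmetric CQEiCP with $A$ and $-C$ PD is reduced to a symmetric linear problem over $\mathcal K\times\mathcal K$. Consider instead the triplets with $A$ and $C$ PD, with $\mathcal K$ as in Theorem 4.2. Existence of a nonnegative eigenvalue cannot be reduced to the same question for a symmetric pencil $\lambda D-G$ over a single second-order cone of any fixed dimension, with $D\succ0$ and $G$ affine in $(A,B,C)$. Indeed, by Proposition 2.3(i), that pencil has no nonnegative eigenvalue exactly when $-G$ is strictly copositive. The S-lemma would then give a shadow contradicting Theorem 4.2 with $\alpha=0$.

## 5 Approximate tests with a second-order cone

Let $\mathcal K=\{(x_0,\bar x)\in\mathbb R^n:\|\bar x\|\le x_0\}$ and $J=\operatorname{diag}(1,-1,\dots,-1)$. Then $\mathcal K\cup-\mathcal K=\{x:x^\top Jx\ge0\}$. The usual way to handle a parameter in the S-lemma is to seek the multiplier $\mu(\lambda)$ in a fixed linear space, such as polynomials, splines, or rational functions with prescribed poles. We determine how large this space must be.

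**Definition 5.1.** Let $0<\varepsilon\le1$. A symmetric triplet is *$\varepsilon$-unsolvable* if the spectral norms of $A,B,C$ are at most one and (2.1) holds with $d=2$ and $\delta=\varepsilon$. We denote by $\nu_n(\varepsilon)$ the least dimension of a linear space $\Phi$ of functions $\mathbb R\to\mathbb R$ such that every $\varepsilon$-unsolvable triplet admits $\mu\in\Phi$ with

$$\mu(\lambda)\ge0,\qquad Q(\lambda)-\mu(\lambda)J\succeq0\qquad(\lambda\in\mathbb R).\tag{5.1}$$

For the upper bound we use the familiar replacement of a circle by a circumscribed polygon. Put

$$\widehat Q(u,v)=\tfrac12\big(A+C+u(A-C)+vB\big).$$

Then $A=\widehat Q(1,0)$ and

$$\frac{Q(\lambda)}{1+\lambda^2}=\widehat Q\Big(\frac{\lambda^2-1}{\lambda^2+1},\frac{2\lambda}{\lambda^2+1}\Big).$$

Let $z_1,\dots,z_m$ be the vertices of a regular polygon circumscribed about the unit circle, and consider the test

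$$\mu_j\ge0,\qquad\widehat Q(z_j)-\mu_jJ\succ0\qquad(j=1,\dots,m).\tag{5.2}$$

Every point of the circle is a convex combination of the $z_j$. Hence feasibility of (5.2) implies $Q\in\mathcal N_2(\mathcal K)$.

**Theorem 5.2.** *With $m=\lceil4/\sqrt\varepsilon\rceil$, the test (5.2) is feasible for every $\varepsilon$-unsolvable triplet. Moreover, for $n\ge4$,*

$$\frac1{24\sqrt\varepsilon}-1\le\nu_n(\varepsilon)\le\Big\lceil\frac4{\sqrt\varepsilon}\Big\rceil.$$

*Proof.* The distance from $z_j$ to the circle is $\sec(\pi/m)-1\le\pi^2/m^2$. The map $\widehat Q$ has Lipschitz constant at most $\sqrt5/2$, and $(\sqrt5/2)\pi^2/m^2<\varepsilon$. Thus each $\widehat Q(z_j)$ is strictly $\mathcal K$-copositive. The S-lemma, applied after subtracting a small multiple of $I$, gives (5.2).

Fix convex weights $b_j(\lambda)$ expressing the point of the circle associated with $\lambda$ in terms of the $z_j$. Then $\mu(\lambda)=(1+\lambda^2)\sum_j\mu_jb_j(\lambda)$ satisfies (5.1). This proves the upper bound.

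For the lower bound, let $\Phi$ be as in Definition 5.1 and put $k=\lfloor1/(12\sqrt\varepsilon)\rfloor$. We may assume that $k\ge2$, since the bound is trivial otherwise. In the orthonormal coordinates $p=(x_0+x_1)/\sqrt2$, $q=(x_0-x_1)/\sqrt2$, $x_2,\dots,x_{n-1}$, we have $x^\top Jx=2pq-\sum_{i\ge2}x_i^2$. For $a\in[0,1]$, write $t=\lambda-a$ and define

$$x^\top R_a(\lambda)x=t^2p^2+q^2+t(x_2^2-x_3^2),\qquad Q_a=R_a+2\varepsilon(1+\lambda^2)I.$$

Since $R_a(\lambda)-|t|J\succeq0$ and the coefficients of $Q_a$ have norm at most two, $Q_a/2$ is $\varepsilon$-unsolvable. Hence $Q_a$ has a multiplier $\mu_a\in\Phi$.

For $\lambda\in[0,1]$, put $e=2\varepsilon(1+\lambda^2)\le4\varepsilon\le1$. The diagonal entries of (5.1) for $x_2$ and $x_3$, and its block for $(p,q)$, give

$$\mu_a(\lambda)\ge|t|-4\varepsilon,\qquad\mu_a(\lambda)^2\le(t^2+e)(1+e)\le t^2+12\varepsilon.$$

Therefore

$$\big|\mu_a(\lambda)-|t|\big|\le\min\Big\{\sqrt{12\varepsilon},\ \frac{6\varepsilon}{|t|}\Big\}.\tag{5.3}$$

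Define a matrix $H$ of order $k-1$ by

$$H_{ij}=\frac k2\Big[\mu_{i/k}\Big(\frac{j-1}k\Big)-2\mu_{i/k}\Big(\frac jk\Big)+\mu_{i/k}\Big(\frac{j+1}k\Big)\Big].$$

Its rows are images of elements of $\Phi$ under one linear map, so $\operatorname{rank}H\le\dim\Phi$. Replacing $\mu_a(\lambda)$ by $|\lambda-a|$ turns $H$ into the identity. The second difference operator has norm at most four. By (5.3), each row of $H-I$ therefore has squared norm at most

$$4k^2\Big(12\varepsilon+72\varepsilon^2k^2\sum_{r\ge1}r^{-2}\Big)\le48\varepsilon k^2+480(\varepsilon k^2)^2<\frac12,$$

because $\varepsilon k^2\le1/144$. It follows that $\dim\ker H\le\|H-I\|_F^2\le(k-1)/2$. Hence $\dim\Phi\ge(k-1)/2\ge1/(24\sqrt\varepsilon)-1$. □

## 6 Conclusions

For symmetric data with a strictly copositive leading matrix, unsolvability of CQEiCP is a convex condition. We have identified all closed convex cones with nonempty interior for which it has an exact semidefinite description. Among proper cones, these are exactly the cones of dimension at most two. The same obstruction settles the question in every even degree and, for proper cones of dimension at least three, excludes exact descriptions of quadratic maps into nonpolyhedral proper cones. For second-order cones of dimension at least four, the polygonal test uses the least possible number of multiplier parameters, up to a constant factor.

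These results concern descriptions that are valid for all data over a given cone. They do not assert that individual instances are hard to solve, and they do not decide subfamilies such as $A=I$. The lower bound in Theorem 5.2 applies to linear spaces of multipliers. The least size of an arbitrary LMI that accepts only unsolvable instances and certifies all $\varepsilon$-unsolvable ones is not determined here.
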